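# Approximating Nash Equilibria via Bandits without a Zooming Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main convergence theorem of Gemp, Marris and Piliouras, the PAC rate at which the bandit algorithm BLiN finds approximate Nash equilibria of a normal-form game. Their bound contains a margin that does not shrink with time. Because of this margin, it is enough to count all dyadic cubes above one scale. The proof uses no Hessian, zooming dimension or regret bound. It recovers the published constants with a smaller failure probability, and it extends the rate to games whose equilibria are not isolated.

## 1 Introduction

A Nash equilibrium is a strategy profile from which no player gains by deviating alone. The largest available gain, called exploitability, is hard to estimate from sampled play because it is a maximum of expectations. Gemp, Marris and Piliouras (2024), henceforth GMP, replace it with an entropy-regularized loss that can be sampled without bias. Their main theorem (GMP, Theorem 4) applies the BLiN algorithm of Feng, Huang and Wang (2022) to this loss. In a game with $m_1,\dots,m_n$ actions and at temperature $\tau$, it bounds the exploitability of a random one of the $T$ pulled arms in terms of

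$$\tau\ln\prod_k m_k+O\Big((\ln T/T)^{1/(D+4)}\Big),\qquad D=\sum_k m_k .$$

The original proof studies the shape of the loss. It computes the Hessian, assumes nondegenerate minima, and packs balls into sublevel sets to obtain a zooming dimension. It then bounds cumulative regret and converts regret into a PAC guarantee. This suggests a question:

<p align="center"><b>Does the rate depend on the shape of the loss near its minima at all?</b></p>

**Our results.** It does not. The term $\tau\ln\prod_k m_k$ overestimates the cost of regularization by at least $n\tau/2$. If the second term of the bound is $\beta$, the loss therefore only has to fall to order $(n\tau/2+\beta)^2\ge 2n\tau\beta$, rather than to order $\beta^2$. This gain of a square replaces the halving of the dimension that GMP obtain from curvature. We prove:

- The same rate for every game, with confidence $1-w^{-2D}$ in place of $(1-w^{-1})(1-2T^{-2})$. Moreover, the first term alone is exceeded with probability only $O(\ln T/T)$ (Theorem 1).
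- The theorem of GMP, for the same algorithm, tuning and constants, as a special case (Theorem 2).

The only outside results we use are Hoeffding's inequality and Brouwer's fixed point theorem.

## 2 Preliminaries

There are $n\ge2$ players. Player $k$ has $m_k\ge2$ actions, a payoff function $u_k$ with values in $[0,1]$, and a mixed strategy $x_k$. Put $m^*=\max_k m_k$, $D=\sum_k m_k$ and $d=D-n$, so that $D\ge4$ and $2\le d\le D-2$. GMP write $n\bar m$ for $D$.

Let $\nabla^k(\boldsymbol x)\in[0,1]^{m_k}$ list the expected payoffs of player $k$'s actions against the other players' strategies. The exploitability of $\boldsymbol x$ is

$$\epsilon(\boldsymbol x)=\max_k\max_i\,\langle e_i-x_k,\nabla^k(\boldsymbol x)\rangle\in[0,1].$$

Fix $p\in(0,1)$ and define

$$\tau=\frac1{\ln(1/p)},\qquad \hat L=(2+\tau\ln m^*)\big(m^{*2}\tau e^{1/\tau}+D\big),\qquad \epsilon_0=\tau\ln\prod_k m_k .$$

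Let $\Pi$ be the orthogonal projection that subtracts from a vector the mean of its entries. With the weights $\eta_k=2/\hat L$, the loss of GMP at a fully mixed profile is

$$\mathcal L^\tau(\boldsymbol x)=\frac2{\hat L}\sum_k\big\|\Pi\big(\nabla^k(\boldsymbol x)-\tau\ln x_k\big)\big\|_2^2 .$$

Its zeros are the logit quantal response equilibria (QREs) of McKelvey and Palfrey (1995). If the entries of $v\in\mathbb R^m$ lie in an interval of length $R$, subtracting the midpoint shows that

$$\|\Pi v\|_2\le R\sqrt m/2. \tag{1}$$

Both theorems below are trivial when $\epsilon_0\ge1$, because $\epsilon\le1$. **We therefore assume $\epsilon_0<1$ throughout.**

## 3 Related Work

The loss and its estimator are due to GMP, and our Lemma 1 refines their Lemma 13. We know of no other proof of their convergence theorem. Later work reduces the variance of the loss (Meng et al., 2025) or extends it to convex Markov games (Gemp, Haupt et al., 2024). For exact logit responses, refined exploitability bounds appear in Milec et al. (2021) and Hussain et al. (2024). We need a bound that also holds away from equilibrium.

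The elimination argument inside Lemma 6 is that of Feng et al. (2022), and we reprove it. Counting every cell of a mesh is the classical approach to continuum-armed bandits (Kleinberg, 2004). Counting only the pulls that miss a fixed threshold is the lenient regret of Merlis and Mannor (2021), which Cai et al. (2021) study for Gaussian process bandits. Recent analyses of elimination methods (Feng, 2026; Potfer and Perchet, 2026) bound regret through the size of near-optimal sets. Our contribution is to show that the crude count already gives the Nash rate. Table 1 compares the two proofs.

| Step | GMP | Theorem 1 |
|---|---|---|
| Loss to exploitability | Sum over players | One player, keeping a margin |
| Geometry of the loss | Hessian, isolation, packing | A zero and a Lipschitz bound |
| Bandit analysis | Regret via zooming dimension | Count all coarse cubes |
| Regret to PAC | Jensen and Markov | Not needed |

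*Table 1: Ingredients of the two proofs.*

## 4 Nash Approximation as a Threshold Problem

We first find how small the loss must be, and then set up the bandit problem. All proofs are given in Appendices A and B.

### 4.1 A Margin in the Exploitability Bound

**Lemma 1 (Margin).** *Every fully mixed profile satisfies*

$$\epsilon(\boldsymbol x)\le\epsilon_0-\frac{n\tau}2+\sqrt{\hat L\,\mathcal L^\tau(\boldsymbol x)} .$$

### 4.2 Arms and Samples

An arm is a point $z\in[0,1]^d$. A map $s$ turns it into a fully mixed profile, and we write $f=\mathcal L^\tau\circ s$. GMP leave $s$ general, but some conditions are necessary, as a constant map shows.

**Definition 1.** The map $s$ is *admissible* if:

- **(A1)** $f$ has a zero.
- **(A2)** For every $\boldsymbol x$ in the image of $s$ and every $k$, the entries of $\tau\ln x_k$ lie in an interval of length $2$.
- **(A3)** $f$ is $D$-Lipschitz with respect to $\|\cdot\|_\infty$.

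These conditions are weaker than those used in the original proof. That proof takes $f$ to be $1$-Lipschitz with minimum zero, and takes all probabilities to be at least $p/m^*$. The last condition gives (A2), since $\tau\ln(m^*/p)=1+\tau\ln m^*<2$. Lemma 4 supplies an explicit map that is admissible for every game.

Pulling $z$ returns an independent sample with mean $f(z)$. As in GMP, $c>0$ bounds the length of the range of each sample and satisfies $c\ge2\max f$.

For example, draw two independent action profiles from $\boldsymbol x=s(z)$. Let $g_k,g_k'\in[0,1]^{m_k}$ be player $k$'s payoff vectors against them. By independence,

$$\frac2{\hat L}\sum_k\big\langle\Pi(g_k-\tau\ln x_k),\,\Pi(g_k'-\tau\ln x_k)\big\rangle$$

has mean $f(z)$. By (1) and (A2), we may take $c=R^2D/\hat L$ with $R=3$. If all probabilities are at least $p/m^*$, we may take $R=2+\tau\ln m^*$, which gives the value in GMP's appendix. Our results hold for every valid $c$.

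The constants of the problem enter through one number,

$$q=\max\Big\{\frac8c,\ \frac{8\hat L}{9D}\Big\}.$$

Since (1) and (A2) give $f\le9D/(2\hat L)$, we have

$$\max f\le 4/q\le c/2. \tag{2}$$

**Lemma 2 (Constants).** *We have $\hat L\ge7D$ and $\tau\sqrt{\hat L}\ge\frac98m^*$. Consequently $q\ge6$ and $q\ge\sqrt{\hat L}/(n\tau)$.*

## 5 Analysis

This section constructs an admissible map and compares $q$ with the constant of GMP. The proof of Theorem 1 does not use it.

For $y=(y_1,\dots,y_n)\in\mathbb R^D$, put

$$\phi(y)=\big(\operatorname{softmax}(y_k/\tau)\big)_k,\qquad G(y)=\big(\nabla^k(\phi(y))\big)_k\in[0,1]^D .$$

The vectors $\tau\ln\phi(y)_k$ and $y_k$ differ by a constant. Applying $\Pi$ to each player's block therefore gives

$$\mathcal L^\tau(\phi(y))=\frac2{\hat L}\big\|\Pi(G(y)-y)\big\|_2^2 . \tag{3}$$

**Lemma 3 (Logit Coordinates).** *The map $G$ is $\lambda$-Lipschitz in $\|\cdot\|_\infty$, where $\lambda=\sqrt{n-1}/(2\tau)$. It has a fixed point, and the zeros of $\mathcal L^\tau$ are exactly the profiles $\phi(y)$ with $G(y)=y$.*

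Call $s$ a *chart* if it is continuous and injective and its image contains $\phi([0,1]^D)$. GMP also use injectivity, to transfer curvature to the cube (their Appendix B.1). The condition on the image is forced if (A1) is to hold for all games, because $\phi(y)$ is the only QRE of the game $u_k(\boldsymbol a)=y_{k,a_k}$.

**Lemma 4 (An Admissible Chart).** *For $z_k\in[0,1]^{m_k-1}$, let $y_k=(2z_k-\mathbf 1,\,0)$. Then $s(z)=\phi(y)$ is an admissible chart.*

Let $\mathcal X^*$ be the set of zeros of $f$. GMP assume that $f$ is strongly convex within distance $r_\eta$ of each zero, with a constant $\sigma=\sigma_{-\infty}$ normalized as in their Assumption 1. We need only the following consequence, and only because their constant is defined in terms of it.

**Assumption 1.** For $z^*\in\mathcal X^*$ and $\|z-z^*\|_\infty\le r_\eta$, we have $f(z)\ge\sigma\|z-z^*\|_\infty^2$. Here $\sigma,r_\eta>0$, and either $r_\eta\le\frac12$ or $2r_\eta^2\sqrt\sigma\le1$.

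The last clause excludes vacuously large radii. It follows from the smallness condition under which GMP derive their constant (their Lemma 30), which is

$$C_z=|\mathcal X^*|^{-1}\Big(\frac4{r_\eta^2\sigma}\Big)^{D}.$$

**Lemma 5 (The Published Constant).** *Let $s$ be admissible and let Assumption 1 hold. Then $(4/(r_\eta^2\sigma))^D\ge q^{D/2}$. If $s$ is a chart, then also $C_z\ge q^{D/2}$.*

## 6 Algorithms

### 6.1 Batched Lipschitz Narrowing

BLiN takes a budget $T\ge2$ and a tuning constant $C>0$. Put $\kappa=(4c^2C)^{1/3}$. Initially the only active cube is $[0,1]^d$. For the side lengths $r=1,\frac12,\frac14,\dots$, the algorithm runs the following batch.

1. In each active cube $Q$, choose any $n_r=\lceil2c^2\ln T/(\kappa r)^2\rceil$ arms. Pull them, and let $\hat f(Q)$ be the average sample.
2. Eliminate $Q$ if $\hat f(Q)\ge\min_{Q'}\hat f(Q')+2(1+\kappa)r$, where $Q'$ ranges over the active cubes.
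3. Split each surviving cube into $2^d$ active cubes of side $r/2$.

If the remaining budget does not cover a batch, it is spent anywhere in the active cubes. With $C=C_z$, this is GMP's tuning $c_1=2c^2$, $c_2=2(c/(4C_z))^{2/3}$, with sample sizes rounded up.

The output is the $t$-th pulled arm $z_t$, where $t$ is uniform on $\{1,\dots,T\}$ and independent of the run. Write $\epsilon_t=\epsilon(s(z_t))$.

**Lemma 6 (Few Pulls Miss a Threshold).** *Let $s$ be admissible, $\kappa\ge2D-2$ and $0<\theta\le4/q$. Put $r_0=\theta/(8(1+\kappa))$. Then*

$$\Pr[f(z_t)>\theta]\le\frac{4c^2}{\kappa^2}\,r_0^{-D}\,\frac{\ln T}T .$$

### 6.2 Global Convergence Rates

**Theorem 1 (PAC Rate for All Games).** *Let $s$ be admissible and $C\ge q^{D/2}$. For every $T\ge2$ and $w\ge1$, with probability at least $1-w^{-2D}$,*

$$\epsilon_t\le w\Big[\epsilon_0+4(1+\kappa)\sqrt{\hat L}\Big(\frac{\ln T}T\Big)^{\frac1{D+4}}\Big].$$

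*Moreover, $\Pr[\epsilon_t>\epsilon_0]\le K\ln T/T$, where $K=4c^2\kappa^{-2}\big(32(1+\kappa)q^2\big)^D$.*

The chart of Lemma 4, with $c=9D/\hat L$ and $C=q^{D/2}$, meets these hypotheses in every game and requires no knowledge of the equilibria. Choosing $C=C_z$ instead gives the theorem of GMP.

**Theorem 2 (BLiN PAC Rate; GMP, Theorem 4).** *Let $s$ be an admissible chart, let Assumption 1 hold, and run BLiN with $C=C_z$. Put $d_z=D/2$. For every $T\ge2$ and $w>0$, with probability at least $(1-w^{-1})(1-2T^{-2})$,*

$$\epsilon_t\le w\Big[\frac{\ln\prod_km_k}{\ln(1/p)}+2\big(1+(4c^2C_z)^{1/3}\big)\sqrt{2n\hat L}\,\Big(\frac{\ln T}T\Big)^{\frac1{2(d_z+2)}}\Big].$$

*For an arbitrary admissible map, the same holds with $(4/(r_\eta^2\sigma))^D$ in place of $C_z$.*

The second constant is the one that GMP's packing computation actually yields. The printed factor $|\mathcal X^*|^{-1}$ arises because a factor $|\mathcal X^*|$ is dropped in the last display of the proof of their Theorem 1. Lemma 5 shows that the printed value is nevertheless valid for every admissible chart.

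## 7 Conclusion

The BLiN rate follows from a margin in the exploitability bound and a count of dyadic cubes. Curvature and isolation serve only to define one particular tuning constant. The guarantee is for a fixed temperature, and the budget it requires is still exponential in $D$, so it does not give a polynomial-time algorithm. We have not treated GMP's additional bound for a different algorithm, StoSOO. Lemma 1 does not depend on the algorithm, and it may shorten that analysis as well.

## Appendix A: Global Convergence for All Games

In both appendices we write $b=1/\tau$. The assumption $\epsilon_0<1$ gives $b>n\ln2$. We also use the elementary bound $e^b\ge(eb/j)^j$ for $j>0$.

### A.1 The Margin

**Proof of Lemma 1.** Fix a player $k$ and an action $i$. Let $v=\nabla^k(\boldsymbol x)-\tau\ln x_k$ and $S=-\sum_jx_{kj}\ln x_{kj}$. The entries of $e_i-x_k$ sum to zero, so

$$\langle e_i-x_k,\nabla^k(\boldsymbol x)\rangle=\langle e_i-x_k,\Pi v\rangle+\tau(\ln x_{ki}+S).$$

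By Cauchy–Schwarz, the first term is at most $\sqrt2\,\|\Pi v\|_2\le\sqrt{\hat L\mathcal L^\tau(\boldsymbol x)}$. For the second term, use $\ln x_{ki}\le x_{ki}-1$ and the concavity of the logarithm:

$$\ln x_{ki}+S\le\sum_jx_{kj}\ln\frac{e^{\mathbf 1[j=i]}}{x_{kj}}-1\le\ln(e+m_k-1)-1\le\ln(2m_k)-1 .$$

Every other player has at least two actions, so

$$\ln(2m_k)-1\le\ln\prod_lm_l-(n-2)\ln2-1\le\ln\prod_lm_l-\frac n2 .\qquad\square$$

### A.2 The Constants

**Proof of Lemma 2.** By definition, $\hat L\ge2(m^{*2}e^b/b+D)$. We have $e^b/b\ge e^2b/4\ge\frac54n$ and $nm^{*2}\ge2D$, so $\hat L\ge7D$. Also

$$\tau^2\hat L\ge2m^{*2}e^b/b^3\ge2(e/3)^3m^{*2}\ge\big(\tfrac98m^*\big)^2 .$$

The first bound gives $q\ge56/9>6$. The second gives $q\ge8\hat L/(9nm^*)\ge\sqrt{\hat L}/(n\tau)$. $\square$

### A.3 Counting Coarse Cubes

Hoeffding's inequality (1963) concerns an average of $\ell$ independent variables, each confined to an interval of length $c$. It says that the average deviates from its mean by $u$ or more with probability at most $2e^{-2\ell u^2/c^2}$.

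**Proof of Lemma 6.** Call a dyadic cube or a batch *coarse* if its side exceeds $r_0$. Since $r_0<1$ and $d\ge2$, the first batch is coarse and the number of coarse cubes is $N\le\frac43r_0^{-d}$.

Put $X=c^2\ln T/(\kappa r_0)^2$. Coarse batches, including an unfinished one, use at most $N(2X+1)$ pulls. By (2), $\kappa r_0\le\theta/8\le c/16$, so $X\ge3$.

Condition on the history before a complete batch of side $r$ and on its chosen arms. By Hoeffding's inequality, a given $\hat f(Q)$ deviates from its mean by $\kappa r/2$ or more with probability at most $2/T$. Outside an event of probability $2N/T$, this happens for no coarse cube. In that case (A3) and $D\le1+\kappa/2$ give

$$|\hat f(Q)-f(z)|<(1+\kappa)r\qquad(z\in Q)$$

for each cube $Q$ of each complete coarse batch.

All averages in such a batch exceed $-(1+\kappa)r$, while a cube containing a zero of $f$ has average below $(1+\kappa)r$. That cube survives, so by (A1) and induction every coarse batch contains one. Hence every survivor has average below $3(1+\kappa)r$, and $f<4(1+\kappa)r$ on it.

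The last coarse side length is at most $2r_0$. Every pull outside the coarse batches therefore has $f<8(1+\kappa)r_0=\theta$. It follows that

$$\Pr[f(z_t)>\theta]\le\frac{2N+N(2X+1)}T\le\frac{3NX}T\le\frac{4c^2}{\kappa^2}\,r_0^{-d-2}\,\frac{\ln T}T .$$

Finally, $d+2\le D$. $\square$

### A.4 The Rate

**Proof of Theorem 1.** Since $cq\ge8$ and $q\ge6\ge(4/3)^6$, we have

$$\kappa^3\ge4c^2q^{D/2}\ge256\,q^{(D-4)/2}\ge6^3(4/3)^{3(D-4)}.$$

Bernoulli's inequality gives $\kappa\ge6(4/3)^{D-4}\ge2D-2$, as Lemma 6 requires. Put

$$\rho=\Big(\frac{\ln T}T\Big)^{\frac1{D+4}},\qquad\beta=4(1+\kappa)\sqrt{\hat L}\,\rho,\qquad\theta=\frac{w^2(n\tau/2+\beta)^2}{\hat L}.$$

Since $w\ge1$ and $\epsilon_0\ge n\tau/2$, Lemma 1 shows that $f(z_t)\le\theta$ implies $\epsilon_t\le w(\epsilon_0+\beta)$. If $\theta>4/q$, then $f(z_t)\le\theta$ always holds by (2). So assume $\theta\le4/q$.

The inequality $(n\tau/2+\beta)^2\ge2n\tau\beta$ and Lemma 2 give

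$$r_0=\frac\theta{8(1+\kappa)}\ge\frac{w^2\rho\,n\tau}{\sqrt{\hat L}}\ge\frac{w^2\rho}q .$$

Apply Lemma 6, using $\ln T/T=\rho^{D+4}$ and $q^D\le C^2=\kappa^6/(16c^4)$:

$$\Pr[f(z_t)>\theta]\le\frac{4c^2}{\kappa^2}\,q^D\rho^4\,w^{-2D}\le\Big(\frac{\kappa^2\rho^2}{2c}\Big)^2w^{-2D}\le w^{-2D}.$$

The last step holds because $16\kappa^2\rho^2\le\theta\le c/2$.

For the second claim, take $\theta=1/(4q^2)$ instead. By Lemma 2, $\sqrt{\hat L\theta}\le n\tau/2$. By Lemma 1, $f(z_t)\le\theta$ then implies $\epsilon_t\le\epsilon_0$, and Lemma 6 gives the stated $K$. $\square$

## Appendix B: Charts and the Published Constant

### B.1 Logit Coordinates

**Proof of Lemma 3.** An entry of $G(y)$ has the form $\mathbb E\,u_k(i,a_{-k})$, where the actions $a_l\sim\phi(y)_l$ are independent. Its derivative in a direction $\delta$ is

$$\frac1\tau\operatorname{Cov}\Big(u_k(i,a_{-k}),\ \sum_{l\ne k}\delta_{l,a_l}\Big).$$

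The two variables have variances at most $1/4$ and $(n-1)\|\delta\|_\infty^2$. Cauchy–Schwarz gives the Lipschitz bound.

Brouwer's theorem says that a continuous map of $[0,1]^D$ into itself has a fixed point, so $G$ has one. By (3), each fixed point gives a zero of the loss. Conversely, if $\mathcal L^\tau(\boldsymbol x)=0$, then each $\tau\ln x_k$ differs from $y_k=\nabla^k(\boldsymbol x)$ by a constant. Hence $\boldsymbol x=\phi(y)$ and $G(y)=y$. $\square$

**Proof of Lemma 4.** The map is continuous and injective, and it satisfies (A2). Subtracting the last entry from a vector in $[0,1]^{m_k}$ preserves its softmax and leaves its entries in $[-1,1]$. So $s$ is a chart, and (A1) follows from Lemma 3.

For (A3), let $F(z)=\Pi(G(y)-y)$. By (1), $\|F(z)\|_2\le\frac32\sqrt D$. By Lemma 3,

$$\|F(z)-F(z')\|_2\le2\sqrt D(1+\lambda)\|z-z'\|_\infty .$$

By (3), $f$ is therefore Lipschitz with constant $12(1+\lambda)D/\hat L$. Lemma 2 gives $\hat L\ge14n$ and $\hat L\ge5b^2$, so

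$$12(1+\lambda)=12+6b\sqrt{n-1}\le6n+6+\tfrac32b^2\le\big(\tfrac9{14}+\tfrac3{10}\big)\hat L<\hat L .\qquad\square$$

### B.2 Recovering the Theorem of GMP

**Proof of Lemma 5.** Put $\gamma=r_\eta^2\sigma$ and fix $z^*\in\mathcal X^*$.

Suppose first that no point of the cube lies at distance $r_\eta$ from $z^*$. Then the ball contains the cube, so $|\mathcal X^*|=1$, $r_\eta>\frac12$ and $\sigma/4\le\max f\le4/q$. Assumption 1 gives $4/\gamma\ge8/\sqrt\sigma\ge\sqrt q$, which proves both claims.

Otherwise $\gamma\le\max f\le4/q\le\frac23$, which proves the first claim. For the second, it suffices to show that $|\mathcal X^*|\le(4/\gamma)^{D/2}$ when $s$ is a chart.

By Lemma 3, two distinct zeros of $f$ correspond to distinct fixed points $y,y'\in[0,1]^D$ of $G$. Let $h=\|y-y'\|_\infty$ and $y^u=(1-u)y+uy'$ for $u\in[0,1]$. Then

$$G(y^u)-y^u=(1-u)\big(G(y^u)-G(y)\big)+u\big(G(y^u)-G(y')\big),$$

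which has sup norm at most $2u(1-u)\lambda h\le\lambda h/2$.

A continuous injection of a compact cube has a continuous inverse on its image. So $u\mapsto s^{-1}(\phi(y^u))$ is a path joining the two zeros. By Assumption 1 these zeros are more than $r_\eta$ apart, so the path crosses the sphere of radius $r_\eta$ about the first zero. On that sphere $f\ge\gamma$. Using (3), together with $D\le nm^*$, $\hat L\ge2m^{*2}e^b/b$ and $n<b/\ln2$, we obtain

$$\gamma\le\frac{D\lambda^2h^2}{2\hat L}\le\frac{n^2b^3}{32e^b}\,h^2\le\frac{(5/e)^5}{32\ln^22}\,h^2<(1.18\,h)^2 .$$

Thus the cubes of side $\sqrt\gamma/1.18$ centered at these fixed points have disjoint interiors. Comparing volumes and using $\sqrt\gamma<0.82$ gives

$$|\mathcal X^*|\le\Big(1+\frac{1.18}{\sqrt\gamma}\Big)^D\le\Big(\frac2{\sqrt\gamma}\Big)^D .\qquad\square$$

**Proof of Theorem 2.** For $w\le1$, the stated probability is not positive and there is nothing to prove. For $w>1$, Lemma 5 allows us to apply Theorem 1 with the stated constant. The result follows because $2(d_z+2)=D+4$, $\,4\le2\sqrt{2n}$, and $1-w^{-2D}\ge(1-w^{-1})(1-2T^{-2})$. $\square$
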